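# Gradient-Based Stochastic Extremum-Seeking Control with Distinct Input Delays: The Sum of the Delays Sets the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast an extremum-seeking loop must probe a multivariable static map in order to converge at a given rate through distinct input delays $D_1,\dots,D_n$. For strongly concave maps with Lipschitz gradient, we prove that the exponential rate $\lambda$ is attainable if and only if the sampling frequency is at least of order $\lambda e^{\lambda(D_1+\dots+D_n)}$. The constants depend only on the dimension and the condition number. Sufficiency is shown with a stochastic predictor scheme that is given neither $\lambda$, nor the delays, nor a bound on them. It converges globally and almost surely, exactly without noise and to an explicit neighborhood under bounded noise. Necessity holds for every sampled-data controller, even a randomized one that knows the delays. No averaging approximation is used.

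**Index Terms**—extremum seeking; stochastic perturbations; distinct input delays; predictor feedback; fundamental limitations.

## I. Introduction

Extremum seeking control (ESC) optimizes an unknown map in real time by perturbing its input and observing its output. Its stability theory was established in [2] for periodic perturbations and is developed in [3] for stochastic ones. Delays were brought into this theory in [4] through predictor feedback. Distinct input delays have also been handled by a sequential predictor [5] and by a time-delay approach to averaging [6].

In [1], Silva, Pellanda and Oliveira proposed a gradient-based stochastic predictor for locally quadratic maps with known, distinct input delays. Their Theorem 1 states local exponential stability when the dither frequency $\omega$ exceeds an unspecified threshold $\omega^*$. The residual error is $O(|a|+1/\omega)$, where $a$ is the dither amplitude, with probability tending to one as $\omega\to\infty$. A central aim of that work is to preserve the convergence rate under long delays. A Newton-based version appears in [7].

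Other works relax some of these restrictions. Exact convergence through a known delay is obtained in [8] for scalar quadratic maps. Jbara, Fridman and Yang [9] obtain semi-global exact convergence for quadratic maps under an unknown time-varying measurement delay with a known bound. Li, Zhu and Su [10] prove regional practical stability for non-quadratic maps under a known delay with a small uncertainty. In [9] and [10], the guaranteed rate deteriorates as the delay grows. None of these papers determines which rates are possible.

Limits on the rate are known when there is one common delay. Delayed search in one variable is studied in [11], [12]. For first-order methods in high dimension, a lower bound is proved in [13], and a momentum method approaching it is given in [14]. We know of no such result for a different delay in each coordinate.

In this paper, we extend the conclusions of [1, Theorem 1] to all strongly concave maps with Lipschitz gradient, and we identify the frequency threshold up to constant factors:
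$$\omega^*\asymp\lambda\,e^{\lambda(D_1+\dots+D_n)} .$$
Here $\lambda$ is the convergence rate, and $\omega$ is the frequency at which the input is updated and the output is read. Theorem 1 proves sufficiency, globally and with unknown delays. Theorem 2 proves necessity. The governing quantity is therefore the sum of the delays, rather than the largest one. For the quadratic maps of [1] without noise, the same controller converges faster than every exponential, at every fixed frequency.

Our feedback law differs from that of [1], and several of its ingredients are classical. We use sampled finite-difference optimization as in [15], random search in a shrinking region as in [16], and a random authentication signal in the spirit of [17]. Hiding an optimizer in nested sets is a standard lower-bound technique [18]. The contribution is the frequency law, together with the channel-by-channel dither and the two probabilistic estimates that establish it.

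## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $e_i$ for the $i$th coordinate vector. For $0<\mu<L$, let $\mathcal Q(\mu,L)$ be the set of $C^1$ maps $Q:\mathbb R^n\to\mathbb R$ such that
$$\tfrac{\mu}{2}|z|^2\le Q(x)+\nabla Q(x)^Tz-Q(x+z)\le\tfrac L2|z|^2\qquad\forall x,z. \tag{1}$$
Each such map has a unique maximizer $\theta^*$, with value $y^*$. For $C^2$ maps, (1) says that the Hessian has its spectrum in $[-L,-\mu]$. For all $x,z$ there is a symmetric matrix $A$ with spectrum in $[-L,-\mu]$ such that
$$\nabla Q(x+z)-\nabla Q(x)=Az. \tag{2}$$
For smooth maps, $A$ is the mean Hessian along the segment. The general case follows by mollification and compactness.

The delays are labeled so that $0\le D_1\le\dots\le D_n$; the controller does not use this ordering. Set
$$D_\Sigma:=D_1+\dots+D_n,\qquad \theta^D(t):=[\theta_1(t-D_1)\ \cdots\ \theta_n(t-D_n)]^T .$$
The output $y(t)=Q(\theta^D(t))$ is read at the times $t_k=k/\omega$:
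$$y_k=Q(\theta^D(t_k))+v_k,\qquad |v_k|\le\nu,\quad k\ge0. \tag{3}$$
The noise sequence and the history of $\theta$ on $[-D_n,0]$ are deterministic and otherwise arbitrary.

A *controller of frequency $\omega$* is any rule that gives $\theta(t)$, for $t\in(t_k,t_{k+1}]$, as a measurable function of $t$, of $y_0,\dots,y_k$, and of a random seed. Define
$$d_i:=\lfloor\omega D_i\rfloor+1,\qquad\text{so that}\quad \omega D_i<d_i\le\omega D_i+1. \tag{4}$$
Then $t_k-D_i\in(t_{k-d_i},t_{k-d_i+1}]$. Hence the $i$th coordinate of $\theta^D(t_k)$ depends only on the seed and on $y_0,\dots,y_{k-d_i}$.

## III. A Stochastic Predictor for Gradient-Based ESC with Unknown and Distinct Input Delays

The controller holds $\theta(t)=u_k$ on $(t_k,t_{k+1}]$. Its parameters are an initial guess $\theta^0\in\mathbb R^n$ and numbers satisfying
$$0<K\le\frac1{2L},\qquad c\ge c^*:=\frac{2}{K\mu},\qquad \delta_0>0,\qquad \delta_0\ge a\ge4\sqrt{\nu/\mu}. \tag{5}$$
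In particular, $K\mu<1/2$ and $c>4$. The parameter $a$ is the smallest probing amplitude, and it may be zero when $\nu=0$.

The controller runs in stages, with windows $w=1,2,4,\dots$. Each stage consists of a calibration followed by a seeking phase, and uses fresh random variables.

*Calibration.* For each $i$ and each sign, send $\theta^0$ for $w$ steps and then $\theta^0\pm\delta_0e_i$ for $w$ steps. In each experiment, let $k$ be the index of the first displaced command. Let $\hat d_i$ be the least $s\in\{1,\dots,w\}$ for which $|y_{k+s}-y_k|>2\nu$ in one of the two experiments on channel $i$. If there is none, set $\hat d_i=w$.

*Probing signals.* The seeking phase starts at the next index $k_0$. It is divided into frames $j=1,2,\dots$ of
$$m:=\tfrac12(n+1)(n+2)+n$$
samples each. Frame $j$ has a center $x_j$, a width $\delta_j$, and directions $S_{j,0},\dots,S_{j,m-1}$. The directions are, in order,
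$$0,\qquad \pm e_i\ \ (1\le i\le n),\qquad e_i+e_l\ \ (i<l),\qquad b_{j,i}e_i\ \ (1\le i\le n),$$
where the labels $b_{j,i}$ are independent and uniform on $\{-1,0,1\}$.

Slot $q$ of frame $j$ is read at the index $k(j,q):=k_0+\max_l\hat d_l+(j-1)m+q$. Channel $i$ sends its part of that slot $\hat d_i$ steps earlier:
$$u_{k(j,q)-\hat d_i,\,i}=(x_j+\delta_jS_{j,q})_i . \tag{6}$$
Before its first frame, channel $i$ holds $\theta_i^0$. Let $Y_j(S)$ be the sample read in the slot of a nonrandom direction $S$, and let $\tilde Y_{j,i}$ be the sample read in the slot of $b_{j,i}e_i$.

*Gradient and Hessian estimates.* Define $G_j$ and the symmetric matrix $H_j$ by
$$G_{j,i}=\frac{Y_j(e_i)-Y_j(-e_i)}{2\delta_j},\qquad H_{j,ii}=\frac{Y_j(e_i)-2Y_j(0)+Y_j(-e_i)}{\delta_j^2},$$
$$H_{j,il}=\frac{Y_j(e_i+e_l)-Y_j(e_i)-Y_j(e_l)+Y_j(0)}{\delta_j^2}\quad(i<l). \tag{7}$$
Give frame $j$ the score
$$r_j:=K|G_j|+\sqrt n\,\delta_j .$$
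The *record* $(\hat\theta_j,\hat G_j,\hat H_j,\rho_j)$ is $(x_p,G_p,H_p,r_p)$, where $p\le j$ is the latest frame of smallest score in the current stage.

The predicted gradient at $\hat\theta_j+U$ is $\hat G_j+\hat H_jU$, which has the form of the predictors in [1], [4]. We set $U_j:=-\hat H_j^{-1}\hat G_j$ if this vector exists and has norm at most $c\rho_j$. Otherwise $U_j:=0$.

*Feedback law.* Let $\ell_i:=1+\lceil(\hat d_i-1)/m\rceil$ and $\ell:=\max_i\ell_i$. For $j\le\ell$, take $x_j=\theta^0$ and $\delta_j=\delta_0$. For $j>\ell$, take $\delta_j=\max\{a,\rho_{j-\ell}/j\}$ and
$$x_{j,i}=\begin{cases}(\hat\theta_{j-\ell}+K\hat G_{j-\ell})_i,& j\equiv0 \pmod 3,\\ (\hat\theta_{j-\ell}+U_{j-\ell})_i,& j\equiv1\pmod 3,\\ \hat\theta_{j-\ell_i,\,i}+c\,\rho_{j-\ell_i}\sin\eta_{j,i},& j\equiv2\pmod 3.\end{cases} \tag{8}$$
The phases $\eta_{j,i}$ are uniform on $[0,2\pi)$ and independent of each other and of the labels. All widths and scores are positive.

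The law is causal, because $k(j-\ell_i,m-1)\le k(j,0)-\hat d_i$. In its third line, each channel uses the most recent record that its own delay allows. This is what produces $D_\Sigma$ below, in place of $nD_n$.

*Delay test.* At the end of each frame, the controller checks that, for every $i$,
$$Y_j(0)-\min\{Y_j(e_i),Y_j(-e_i)\}>4\nu,\qquad |\tilde Y_{j,i}-Y_j(b_{j,i}e_i)|\le2\nu. \tag{9}$$
If the test fails, it doubles $w$ and starts a new stage.

## IV. Stability Analysis

The following theorem gives the convergence properties of the closed loop. The rate $\lambda$ in its statement is not a parameter of the controller.

**Theorem 1.** *Let $Q\in\mathcal Q(\mu,L)$, let (5) hold, and let the delays, the initial history, $\theta^0$ and $\omega>0$ be arbitrary. Almost surely there is a last stage. Its seeking phase has $\hat d_i=d_i$ for all $i$, and starts at a time $T_0$ with*
$$\mathbb E\{T_0\}\le(16n+4+3m)(D_n+1/\omega). \tag{10}$$
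*Moreover, with $R:=|\theta^0-\theta^*|+2\sqrt n\,\delta_0$, the following statements hold.*

*(i) Suppose that $\lambda>0$ and*
$$\omega\ge\omega^*:=C_1\,\lambda e^{\lambda D_\Sigma},\qquad C_1:=m\,(e^9\pi c\sqrt n)^n. \tag{11}$$
*Then, with $C$ depending only on $n$ and $c$,*
$$\mathbb E\Big\{\sup_{s>t}|\theta(T_0+s)-\theta^*|^2\Big\}\le C\big(R^2e^{-2\lambda(t-3D_n)}+a^2\big)\qquad\forall t\ge0. \tag{12}$$
*In particular, if $a=0$,*
$$\mathbb P\Big\{\limsup_{t\to\infty}\tfrac1t\ln|\theta(t)-\theta^*|\le-\lambda\Big\}=1. \tag{13}$$

*(ii) For every $\omega>0$, almost surely,*
$$\limsup_{t\to\infty}|\theta(t)-\theta^*|\le3c^2na,\qquad \limsup_{t\to\infty}|y(t)-y^*|\le5Lc^4n^2a^2. \tag{14}$$
*If $a=0$, then (13) holds with $\lambda=K\mu/(D_n+4m/\omega)$.*

*(iii) If $a=0$ and $Q$ is $C^2$ near $\theta^*$, then (13) holds for every $\lambda>0$ and every $\omega>0$.*

*Proof.*

**Step 1: Identification of the delays.** By (1), for any $x$ and any positive $\delta\ge a$,
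$$Q(x)-\min_\pm Q(x\pm\delta e_i)\ge\mu\delta^2/2>6\nu. \tag{15}$$

Suppose that $w\ge d_n$. In a calibration experiment on channel $i$, the point evaluated in $y_{k+s}$ is $\theta^0$ for $0\le s<d_i$. For $s=d_i$ it is the displaced point. By (15), $\hat d_i=d_i$. By (6), the point evaluated at the index $k(j,q)$ is then exactly $x_j+\delta_jS_{j,q}$. So (9) always holds, and the stage never ends.

Suppose instead that $w<d_n$, so that $\hat d_n<d_n$. The only command containing $b_{j,n}$ reaches the map after $\tilde Y_{j,n}$ has been read. Condition on all random variables other than $b_{j,n}$. This determines whether frames $1,\dots,j-1$ pass. If they do, it also determines $Y_j(0)$, $Y_j(\pm e_n)$ and $\tilde Y_{j,n}$.

If the first inequality in (9) holds for $i=n$, then two of the values $Y_j(0),Y_j(\pm e_n)$ differ by more than $4\nu$. The second inequality then fails for at least one value of $b_{j,n}$. Each frame therefore fails with conditional probability at least $1/3$. The expected length of the stage is at most $(4n+1)w+3m$ steps.

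There are $\lceil\log_2d_n\rceil\le d_n$ such stages. The windows, including the last one, sum to less than $4d_n$. Together with (4), this gives (10).

From now on we consider only the last stage, in which
$$\ell=\ell_n,\qquad 1\le\ell_i\le2+\omega D_i/m. \tag{16}$$

**Step 2: The score bounds the error.** By (1) and (5),
$$|G_{j,i}-\partial_iQ(x_j)|\le\frac{(L-\mu)\delta_j}{4}+\frac{\nu}{\delta_j}\le\frac{L\delta_j}{4}.$$
Thus $K|G_j-\nabla Q(x_j)|\le\sqrt n\,\delta_j/8$, and so $K|\nabla Q(x_j)|\le r_j$. By (2), $\mu|x-\theta^*|\le|\nabla Q(x)|\le L|x-\theta^*|$. It follows that
$$|\hat\theta_j-\theta^*|\le\frac{\rho_j}{K\mu}\le\frac c2\rho_j, \tag{17}$$
$$r_j\le K|\nabla Q(x_j)|+2\sqrt n\,\delta_j\le\tfrac12|x_j-\theta^*|+2\sqrt n\,\delta_j. \tag{18}$$

In particular, $\rho_1\le R$. Put $\rho_j:=R$ for $j\le0$, so that $\rho_j$ is nonincreasing on $\mathbb Z$. Count the initial hold as frames $j\le0$. By (8) and (17), while channel $i$ sends frame $j$,
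$$|\theta_i-\theta_i^*|\le2c\rho_{j-\ell}+a. \tag{19}$$

The command active at time $T_0+s$ has index $k\ge k_0+\omega s-1$. For channel $i$ it belongs to the frame $j$ with $k+d_i=k(j,q)$, which forces $jm\ge\omega s-(d_n-1)$. Hence, with $j(t):=\lceil\omega(t-D_n)/m\rceil$,
$$\sup_{s>t}|\theta(T_0+s)-\theta^*|\le\sqrt n\,\big(2c\rho_{j(t)-\ell}+a\big). \tag{20}$$

**Step 3: Stochastic frames and proof of (i).** Set
$$\alpha:=m\lambda/\omega,\qquad \gamma:=\pi c\sqrt n,\qquad \beta:=\alpha e^{\lambda D_\Sigma},\qquad N:=3\lceil1/\alpha\rceil .$$
Condition (11) gives $\alpha\le\beta\le(e^9\gamma)^{-n}<1$. With (16), we obtain
$$3/N\le\alpha,\qquad \alpha(N+\ell_i)\le8+\lambda D_i. \tag{21}$$

Let $\mathcal F_j$ be generated by the random variables of the earlier stages and by the phases of frames $1,\dots,j$. The record at $j$ is $\mathcal F_j$-measurable, and later phases are independent of $\mathcal F_j$. Fix $j>\ell+2N$ and define the $\mathcal F_{j-N}$-measurable quantities
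$$\sigma_i:=\rho_{j-N-\ell_i},\qquad \bar\sigma:=(\sigma_1\cdots\sigma_n)^{1/n},\qquad \tau_0:=4\sqrt n\,(a+\sigma_n/N).$$

Let $\tau\ge\tau_0$, and let $p$ be one of the $N/3$ frames in $(j-N,j]$ with $p\equiv2\pmod3$. On the event $\{\rho_{p-1}>\tau\}$ we have $\tau<\rho_{p-\ell_i}\le\sigma_i$. The inequality
$$|x_{p,i}-\theta_i^*|\le\tau/\sqrt n \tag{22}$$
requires $\sin\eta_{p,i}$ to lie in an interval of half-length $\tau/(c\sqrt n\rho_{p-\ell_i})<1/2$. By (17), the center of this interval lies in $[-\frac12,\frac12]$. The density of $\sin\eta_{p,i}$ is at least $1/\pi$ on $(-1,1)$. Given $\mathcal F_{p-1}$, (22) therefore holds for all $i$ with probability at least $\prod_i\tau/(\gamma\sigma_i)$.

When it does, (18) and $\delta_p\le a+\sigma_n/N$ give $r_p\le\tau/2+\tau_0/2\le\tau$. Conditioning successively on these frames yields
$$\mathbb P\{\rho_j>\tau\mid\mathcal F_{j-N}\}\le\exp\Big(-\frac N3\Big(\frac{\tau}{\gamma\bar\sigma}\Big)^n\Big),\qquad\tau\ge\tau_0 .$$
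Integrating against $2\tau\,d\tau$ and using $\Gamma(1+2/n)\le2$, we get
$$\mathbb E\{\rho_j^2\mid\mathcal F_{j-N}\}\le\tau_0^2+2\gamma^2(3/N)^{2/n}\bar\sigma^2 .$$
Let $V_j:=\mathbb E\{\rho_j^2\}$. Hölder's inequality and (21) give
$$V_j\le32na^2+4n\alpha^2V_{j-N-\ell}+2\gamma^2\alpha^{2/n}\prod_{i=1}^nV_{j-N-\ell_i}^{1/n}. \tag{23}$$

We claim that, for every integer $j$,
$$V_j\le\Phi_j:=R^2e^{-2\alpha(j-\ell-2N)}+64na^2 .$$
For $j\le\ell+2N$ this follows from $\rho_j\le R$. For larger $j$, we use induction. By (21), $\Phi_{j-N-\ell_i}\le e^{16+2\lambda D_i}\Phi_j$, so (23) gives
$$V_j\le\big(\tfrac12+4ne^{16}\beta^2+2\gamma^2e^{16}\beta^{2/n}\big)\Phi_j\le\big(\tfrac12+3e^{-2}\big)\Phi_j\le\Phi_j .$$
Here we used $4n\le\gamma^2$ and $\beta^2\le\beta^{2/n}\le e^{-18}\gamma^{-2}$. The claim is proved.

By (21), $\alpha(j(t)-2\ell-2N)\ge\lambda(t-3D_n)-16$. Thus (20) gives (12). When $a=0$, Markov's inequality at integer $t$ and the Borel–Cantelli lemma give (13).

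**Step 4: Gradient frames and proof of (ii).** By (2),
$$\nabla Q(x_p+KG_p)=(I+KA)G_p+\big(\nabla Q(x_p)-G_p\big).$$
Consequently,
$$K|\nabla Q(x_p+KG_p)|\le(1-K\mu)K|G_p|+\sqrt n\,\delta_p/8\le(1-K\mu)r_p .$$
Apply this to the record frame and use (18). For $j>\ell$ divisible by $3$,
$$\rho_j\le\big(1-K\mu+2\sqrt n/j\big)\rho_{j-\ell}+2\sqrt n\,a. \tag{24}$$
The monotone sequence $\rho_j$ therefore has a limit no larger than $2\sqrt n\,a/(K\mu)\le c\sqrt n\,a$. By (19), the first bound in (14) holds for both $\theta$ and $\theta^D$. The second follows from $0\le y^*-y\le\frac L2|\theta^D-\theta^*|^2$.

If $a=0$, then (24) and monotonicity give $\rho_j\le(1-K\mu+o(1))\rho_{j-\ell-2}$ as $j\to\infty$. Since $(\ell+2)m/\omega\le D_n+4m/\omega$, the stated rate follows from (20).

**Step 5: Predictor frames and proof of (iii).** This step is the usual argument for a finite-difference Newton method. Here $\nu=0$, and $\rho_j\to0$ by Step 4. Let $H=\nabla^2Q(\theta^*)$.

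The points of the record frame lie within $(c+2)\rho_j$ of $\theta^*$. On that ball, $Q$ differs from its quadratic Taylor polynomial by a function with gradient $o(\rho_j)$ and Hessian $o(1)$. The formulas (7) are exact for quadratics, and they are averages of the corresponding derivatives. Hence
$$\hat H_j=H+o(1),\qquad \hat G_j=H(\hat\theta_j-\theta^*)+o(\rho_j).$$
By (17), $-\hat H_j^{-1}\hat G_j=\theta^*-\hat\theta_j+o(\rho_j)$, and this vector eventually has norm at most $c\rho_j$. Thus $\hat\theta_j+U_j-\theta^*=o(\rho_j)$.

By (8) and (18), $\rho_j=o(\rho_{j-\ell})$ along $j\equiv1\pmod3$. So $\rho_j/\rho_{j-\ell-2}\to0$, and (20) proves (iii). ∎

*Remark 1.* If the delays are known, as in [1], the calibration can be skipped and $T_0=0$. By (19), every probed point then lies within $\sqrt n(2cR+a)$ of $\theta^*$. It is enough that $Q$ agree with a member of $\mathcal Q(\mu,L)$ on this ball. This covers locally quadratic maps when $R$ is small.

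*Remark 2.* The samples depend on the delays only through the integers $d_i$, apart from the initial history. For arbitrary time-varying delays $D_i(t)\in[0,\bar D)$ with $\bar D$ known, the choice $\omega=1/\bar D$ gives $d_i=1$ at every step. Theorem 1 then applies with each $D_i$ replaced by $0$. This yields global exact convergence, without noise, for non-quadratic maps under delays of the kind considered in [9].

## V. Necessity of the Frequency Condition

We now show that no controller improves on (11) by more than a constant factor. The intuition is as follows. If the error decays like $e^{-\lambda t}$, coordinate $i$ of the point now reaching the map was chosen when the uncertainty was $e^{\lambda D_i}$ times larger. A sample is informative only if all coordinates are accurate at once, so these factors multiply.

**Theorem 2.** *There is $C_0>0$, depending only on $n$ and $L/\mu$, with the following property. Let $\nu=0$, fix the delays and the initial history, and suppose that*
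$$\omega<C_0\,\lambda e^{\lambda D_\Sigma}. \tag{25}$$
*Take any controller of frequency $\omega$. It may be randomized and may depend on $\mu$, $L$, $\lambda$ and the delays.*

*(a) There is $Q\in\mathcal Q(\mu,L)$, with $\theta^*\in[0,1]^n$, such that*
$$\mathbb P\Big\{\liminf_{k\to\infty}\tfrac1{t_k}\ln|\theta(t_k)-\theta^*|>-\lambda\Big\}=1 .$$

*(b) Consider only the $C^\infty$ maps in $\mathcal Q(\mu,L)$ that have $\theta^*\in[0,1]^n$ and are exactly quadratic near $\theta^*$. There is no constant $\bar M$ such that $\mathbb E\{|\theta(t)-\theta^*|^2\}\le\bar Me^{-2\lambda t}$ for all these maps and all $t>0$.*

*Proof.*

**Step 1: A family of maps.** For $z\in[0,1)^n$ and $p\ge0$, let $z^p:=2^{-p}\lfloor2^pz\rfloor$, coordinatewise. Let $B\ge4\sqrt n$ be an integer. Let $\mathcal B_p$ be the open ball with center $z^p$ and radius $B2^{-p}$. It contains $z$. Since $|z^{p+1}-z^p|\le\sqrt n\,2^{-p-1}$, the ball $\mathcal B_{p+1}$ lies within distance $\frac58B2^{-p}$ of $z^p$.

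Fix a smooth function $\varphi$ equal to $1$ for $|x|\le\frac34$ and to $0$ for $|x|\ge1$. With $h:=(\mu+L)/2$, define
$$f_p(x):=\varphi\Big(\frac{x-z^p}{B2^{-p}}\Big)\,\frac{|x-z^p|^2-|x-z^{p+1}|^2}{2},\qquad Q_z^P(x):=h\Big(-\frac{|x|^2}2+\sum_{p<P}f_p(x)\Big).$$

The second factor of $f_p$ is affine. Its gradient has norm at most $\sqrt n\,2^{-p}$, and its absolute value on $\mathcal B_p$ is at most $\sqrt nB4^{-p}$. Hence $\|\nabla^2f_p\|\le C_\varphi\sqrt n/B$, where $C_\varphi$ depends only on $\varphi$. Moreover, $\nabla^2f_p$ vanishes outside the shell $\frac34B2^{-p}\le|x-z^p|\le B2^{-p}$, and these shells are pairwise disjoint.

Choose $B$ so large that $C_\varphi\sqrt n/B\le(L-\mu)/(L+\mu)$. Then every $Q_z^P$ is a smooth member of $\mathcal Q(\mu,L)$. On $\mathcal B_P$ the sum telescopes, giving $Q_z^P(x)=-\frac h2|x-z^P|^2$.

The series $\sum f_p$ and $\sum\nabla f_p$ converge uniformly. Thus $Q_z:=\lim_PQ_z^P$ belongs to $\mathcal Q(\mu,L)$. Its maximizer is $z$, because $\nabla Q_z^P(z)=-h(z-z^P)\to0$. Finally,
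$$Q_z=Q_z^p\ \text{ outside }\mathcal B_p,\qquad\text{and }Q_z^p\text{ depends only on }z^p. \tag{26}$$

**Step 2: The probability of an informative sample.** Draw $z$ uniformly, independently of the seed, and run the controller on $Q_z$. Write $X_k:=\theta^D(t_k)$, and let $\mathcal G_p$ be generated by the seed and $z^p$. Define
$$J_k:=\min\{p\ge0:\ X_0,\dots,X_k\notin\mathcal B_p\},$$
with $\min\emptyset=\infty$ and $J_k:=0$ for $k<0$. This sequence is nondecreasing.

Run the controller also on $Q_z^p$, with the same seed. The resulting points $X_k^p$ are $\mathcal G_p$-measurable. By (26), the two runs evaluate the same points up to and including the first one in $\mathcal B_p$. Therefore $\{J_k\le p\}\in\mathcal G_p$, and on this event the two runs have the same outputs $y_0,\dots,y_k$. By the observation after (4),
$$X_{k,i}=X_{k,i}^p\quad\text{on }\{J_{k-d_i}\le p\}. \tag{27}$$

We claim that, for integers $k,P\ge0$ and $0\le p_n\le\min_ip_i$,
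$$\mathbb P\{X_k\in\mathcal B_P,\ J_{k-d_n}=p_n,\ J_{k-d_i}\le p_i\ \forall i<n\}\le\mathbb P\{J_{k-d_n}=p_n\}\,(2B+1)^n\prod_{i=1}^n2^{p_i-P}. \tag{28}$$
On the event on the left, (27) shows that
$$2^Pz_i^P=\lfloor2^PX_{k,i}^{p_i}\rfloor+o_i\qquad\forall i,$$
for some offsets $o_i\in\{-B,\dots,B\}$. Fix the offsets. The $i$th equality then prescribes the binary digits of $z_i$ at positions $p_i<s\le P$ as $\mathcal G_{p_i}$-measurable variables.

Given $\mathcal G_{s-1}$, the $n$ digits at position $s$ are independent fair bits. The prescriptions at that position are thus all correct with conditional probability $2^{-\#\{i:\,p_i<s\}}$. Since $\{J_{k-d_n}=p_n\}\in\mathcal G_{p_n}$, successive conditioning produces the factor $\prod_i2^{-\max\{P-p_i,0\}}\le\prod_i2^{p_i-P}$. Summing over the offsets proves (28).

**Step 3: Growth of $J_k$.** Fix an integer $g$ with $2^{g/2}\ge4n$, and set
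$$M:=\big((2B+1)2^{g+1}\big)^n,\qquad C_0:=(40M)^{-2}.$$
By (25), there is $\lambda'\in(0,\lambda)$ with $\omega\le C_0\lambda'e^{\lambda'D_\Sigma}$. Put
$$\kappa:=\frac{\lambda'}{\omega\ln2},\qquad N:=\lceil4/\kappa\rceil,\qquad \Lambda:=2^{\kappa(d_1+\dots+d_n)} .$$
By (4), $\Lambda\ge e^{\lambda'D_\Sigma}\ge\omega/(C_0\lambda')$. Also $\Lambda\ge e^{\lambda'/\omega}\ge\lambda'/\omega$. Multiplying these bounds gives $\Lambda^2\ge1/C_0$. Since $N\le3\omega/\lambda'+1$,
$$N/\Lambda\le3C_0+\sqrt{C_0}\le1/(10M). \tag{29}$$

We prove by induction on $k$ that, for all integers $P$ and $k\ge-d_n-N$,
$$\mathbb P\{J_k>P\}\le\Psi(k,P):=2^{(\kappa(k+d_n+N)-P)/2}. \tag{30}$$
If $P<0$, the right side is at least $1$. If $P\ge0$ and $k<0$, the left side is $0$.

Now let $k,P\ge0$, and write $\Psi=\Psi(k,P)$. Put $P_i:=P+g-\lfloor\kappa d_i\rfloor$, so that $P_n\le P_i$. If $J_k>P$, then at least one of the following events occurs:

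- $E_1$: $J_{k-N}>P$.
- $E_2$: $J_{k-d_i}>P_i$ for some $i$.
- $E_3$: for some $l\ge0$ in $(k-N,k]$, we have $X_l\in\mathcal B_P$ and $J_{l-d_i}\le P_i$ for all $i$.

The induction hypothesis gives
$$\mathbb P\{E_1\}\le2^{-\kappa N/2}\Psi\le\Psi/4,\qquad \mathbb P\{E_2\}\le n2^{-g/2}\Psi\le\Psi/4 .$$
For $l\le k$ and $0\le p\le P_n$, it also gives
$$\mathbb P\{J_{l-d_n}=p\}\le\mathbb P\{J_{k-d_n}>p-1\}\le2^{(P_n-p+1)/2}\,\Psi .$$
Apply (28) at the index $l$, with $p_n=p$ and $p_i=P_i$ for $i<n$. Note that $(2B+1)^n\prod_i2^{P_i-P}\le M/\Lambda$. Summing over $l$ and $p$, and using (29), we obtain
$$\mathbb P\{E_3\}\le\frac{NM}{\Lambda}\,\Psi\sum_{p\le P_n}2^{p-P_n}\,2^{(P_n-p+1)/2}\le\frac{5NM}{\Lambda}\,\Psi\le\frac\Psi2 .$$
The three bounds add up to (30).

**Step 4: Conclusion.** Let $\varepsilon>0$ and $q_k:=\lceil(\kappa+\varepsilon)k\rceil$. By (30), $\sum_k\mathbb P\{J_k>q_k\}<\infty$.

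On $\{J_k\le q_k\}$, the input $\theta(t_{k+1})$ agrees with a $\mathcal G_{q_k}$-measurable vector. Given $\mathcal G_{q_k}$, the coordinate $z_1$ is uniform on an interval of length $2^{-q_k}$. Hence
$$\mathbb P\big\{J_k\le q_k,\ |\theta(t_{k+1})-z|\le2^{-(\kappa+2\varepsilon)k}\big\}\le4\cdot2^{-\varepsilon k}.$$
Apply the Borel–Cantelli lemma and let $\varepsilon\downarrow0$ along a sequence. Almost surely, every $J_k$ is finite and
$$\liminf_{k\to\infty}\tfrac1{t_k}\ln|\theta(t_k)-z|\ge-\kappa\omega\ln2=-\lambda'>-\lambda. \tag{31}$$
By Fubini's theorem, there is a fixed $z$ for which both properties hold for almost every seed. This proves (a).

For (b), keep this $z$ and suppose that $\bar M$ exists. The assumed estimate applies to every $Q_z^P$. For $P\ge J_k$, the runs on $Q_z^P$ and $Q_z$ give the same $\theta(t_{k+1})$. Since $z^P\to z$, Fatou's lemma transfers the estimate to $Q_z$ at every positive sampling time. Markov's inequality and the Borel–Cantelli lemma then contradict (31). ∎

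Statement (b) is consistent with Theorem 1(iii). Each smooth map is eventually optimized faster than any exponential. An estimate that is uniform over the class, such as (12) with $a=0$ and $T_0=0$, requires a frequency of the order (11), even for locally quadratic maps.

**Corollary 1.** *Let $\nu=0$. Let $\lambda^*$ be the supremum of the rates $\lambda$ for which some controller of frequency $\omega$ achieves (13) on all of $\mathcal Q(\mu,L)$. Then*
$$\omega/C_1\le\lambda^*e^{\lambda^*D_\Sigma}\le\omega/C_0,$$
*with constants depending only on $n$ and $L/\mu$. Consequently,*
$$\lambda^*=\frac{\ln(\omega D_\Sigma)-\ln\ln(\omega D_\Sigma)+O(1)}{D_\Sigma}\qquad\text{as }\omega D_\Sigma\to\infty. \tag{32}$$
*The controller of Section III attains a rate of the form (32) without knowing the delays.*

*Proof.* Combine Theorem 2(a) with Theorem 1(i), taking $K=1/(2L)$, $c=4L/\mu$ and $a=0$. For (32), use that the solution of $xe^x=s$ is $x=\ln s-\ln\ln s+o(1)$ as $s\to\infty$. ∎

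## VI. Example

We evaluate the formulas above on the data of [1]:
$$H=-\begin{pmatrix}2&2\\2&4\end{pmatrix},\qquad\theta^*=[0\ \ 1]^T,\qquad D_1=50,\quad D_2=100,\qquad\omega=5 .$$
The eigenvalues of $-H$ are $3\pm\sqrt5$. We may take $\mu=0.75$, $L=5.25$, $K=0.09$, $c=30$ and $a=\nu=0$.

Then $m=8$ and $(d_1,d_2)=(251,501)$. The last stage has $w=512$, and the count in Step 1 of the proof of Theorem 1 gives $\mathbb E\{T_0\}<1800$. Since (7) is exact for quadratics, $\hat\theta_1+U_1=\theta^*$ at time $T_0+101.6$, for every initial guess.

If the map is only known to lie in $\mathcal Q(0.75,5.25)$, the frequency needed for the rate $\lambda$ is of order $\lambda e^{150\lambda}$. One might simplify the design by padding the first channel so that both delays equal $100$. By Theorem 2, this raises the requirement to order $\lambda e^{200\lambda}$, whatever controller follows.

## VII. Conclusion

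We have shown that a sampling frequency of order $\lambda e^{\lambda(D_1+\dots+D_n)}$ is necessary and sufficient for extremum seeking at rate $\lambda$ through distinct input delays. Compared with [1, Theorem 1], the map need not be quadratic and the delays need not be known. Convergence is global, holds with probability one at a fixed frequency, and is exact in the absence of noise.

Several questions remain. The constants $C_0$ and $C_1$ are far apart, and their best dependence on $n$ and $L/\mu$ is not determined. The size of the input excursions before $T_0$ is not estimated. The lower bound concerns sampled outputs, and a version for continuous measurement would need another way of limiting the probing speed. It would also be of interest to find the quantity that replaces $D_\Sigma$ for distributed delays.
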